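# When Is MAML Tractable on Tasks with Common Dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines when the objective of Model-Agnostic Meta-Learning (MAML) can be minimized efficiently for linear-quadratic tasks that share their dynamics. Each such task reduces to a Riccati equation, and so does joint training on all of them. We prove that one adaptation step makes the problem intractable. For two tasks with arbitrarily close costs, it is NP-hard to find an initialization that improves on joint training by any fixed fraction, even when some initialization removes almost all of the excess cost. We also locate the onset of hardness, up to an absolute constant, through a dimension-free index $\chi$. For small $\chi$, the landscape is benign on an explicit convex set of policies. Once $\chi$ may exceed $1/2$, minimization over the same set is NP-hard.

## Introduction

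MAML (Finn et al., 2017) searches for a policy that performs well after a gradient step on the task at hand. The simpler alternative, *joint training*, minimizes the average cost of the tasks and applies the gradient step afterwards. MAML is worth its extra effort only if a better initialization exists and can be found.

Molybog and Lavaei (2020) proposed to judge MAML by whether its objective inherits a benign landscape from the tasks. They analyzed single, rescaled and nearby linear-quadratic tasks. For tasks with common dynamics and different costs, they gave numerical evidence only. This class isolates the effect of adaptation. All of its tasks have the same stabilizing policies, and their average is again a linear-quadratic task, so any difficulty must come from the gradient step. Our findings for this class are as follows:

- Two almost equal tasks can encode any system of homogeneous quadratic equations in the MAML landscape. Consequently, it is NP-hard to decide whether meta-learning removes almost all of the excess cost left by joint training or almost none of it.
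- One index $\chi$ governs the transition. Below an absolute constant, the objective has a unique local minimizer in an explicit convex set, and MAML converges to it linearly. Above $1/2$, that set can contain spurious minima and minimization over it is NP-hard.

### Linear-Quadratic Regulator

A linear-quadratic regulator (LQR) task has dynamics $s_{t+1}=As_t+Ba_t$ and stage cost $s_t^\top Qs_t+a_t^\top Ra_t$. We assume that $(A,B)$ is stabilizable, $B\neq0$, and $Q$, $R$ and $\Sigma_0=\mathbb E s_0s_0^\top$ are positive definite. A stabilizing policy $a=-Ws$ has cost
$$C(W)=\operatorname{tr}\big((Q+W^\top RW)\Sigma_W\big),\qquad \Sigma_W=\Sigma_0+(A-BW)\Sigma_W(A-BW)^\top .$$
Equivalently, $C(W)$ is the expected stage cost of the stationary process $s_{t+1}=(A-BW)s_t+N_{t+1}$, where $N_t$ is white Gaussian noise with covariance $\Sigma_0$.

We use two standard facts (Fazel et al., 2018; Bu et al., 2019). First, $C$ is analytic on the stabilizing set and has compact sublevel sets. Second, let $P$ be the stabilizing solution of the Riccati equation and $W^*$ the optimal gain. Then any square-summable trajectory exceeds the optimal cost $C^*$ by
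$$\mathbb E\sum_{t\ge0}(a_t+W^*s_t)^\top(R+B^\top PB)(a_t+W^*s_t).\tag{1}$$

### Model-Agnostic Meta-Learning (MAML)

Consider a distribution of tasks $\tau$ with common $A,B,\Sigma_0$ and costs $Q_\tau,R_\tau$. After subtracting a constant, the MAML objective with step size $\eta>0$ is
$$h(W)=\mathbb E_\tau\big[C_\tau(W-\eta\nabla C_\tau(W))-C_\tau^*\big].$$
We set $h(W)=\infty$ if $W$ or an adapted policy is not stabilizing. The MAML algorithm is gradient descent on $h$. Joint training minimizes $\bar C=\mathbb E_\tau C_\tau$, which is the LQR cost for $\bar Q=\mathbb E Q_\tau$ and $\bar R=\mathbb E R_\tau$. We denote its minimizer by $\bar W$, so $h(\bar W)$ is the excess cost of joint training followed by fine-tuning.

Musavi and Dullerud (2023) study this exact class. They prove convergence to a stationary point and leave global convergence open. Toso et al. (2024) allow different dynamics and bound the excess cost of the learned policy by a term that grows with the heterogeneity of the tasks. Pan et al. (2025) analyze a zeroth-order variant with $\eta$ limited by smoothness constants on a sublevel set. For joint training with nearby dynamics and no adaptation, exact global convergence is known (Fujinami et al., 2025; Lee and Matni, 2026). Gao and Sener (2020) note that general bilevel programs are NP-hard, ask whether the meta-learning problem is feasible, and compare its sample complexity with that of joint training. We are not aware of an earlier hardness theorem for MAML on LQR tasks.

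Our construction uses the idea that an initialization can supply features that precondition the adaptation step (Arnold et al., 2021; Collins et al., 2022). The positive result uses the parametrization of Youla et al. (1976) and the small-gain argument.

### Notation

We write $\|\cdot\|$ for the Euclidean, operator or Hilbert space norm, and $\|\cdot\|_F$ for the Frobenius norm. For a transfer matrix, $\|G\|_\infty=\max_{|\zeta|=1}\|G(\zeta)\|$. We put $(x)_+=\max\{x,0\}$. A local minimizer over a set is *spurious* if it is not a global minimizer over that set. An *absolute* constant depends on no problem data, including the dimensions and the number of tasks.

## Main results

Let $\bar P$ be the Riccati solution of the joint task, and put
$$S=\bar R+B^\top\bar PB,\qquad \bar\Sigma=\Sigma_{\bar W},\qquad G_0(\zeta)=(\zeta I-A+B\bar W)^{-1}BS^{-1/2}.$$
We describe a family of tasks by four numbers:

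- $D=\sup_\tau[C_\tau(\bar W)-C_\tau^*]$ is the price of not adapting.
- $\Gamma=\|\bar\Sigma^{-1/2}G_0\|_\infty^2$ measures how cheaply a policy can excite the state. A unit change in the whitened state trajectory costs at least $1/\Gamma$.
- $\theta=\eta\|\nabla^2\bar C(\bar W)\|=2\eta\|S\|\|\bar\Sigma\|$ is the scale-free step size.
- $\kappa\geq1$ is the least number such that $Q_\tau\preceq\kappa\bar Q$ and $R_\tau\preceq\kappa\bar R$ for all $\tau$.

**Definition 1.** The *index* of the family is $\chi=\kappa^2\theta(1+\Gamma D)$. Its *small-gain set* is
$$\Omega=\Big\{W:\ \|S^{1/2}(W-\bar W)G_0\|_\infty\le\tfrac12,\quad \|S^{1/2}(W-\bar W)\bar\Sigma^{1/2}\|_F^2\le D+\Gamma^{-1}\Big\}.$$

The set $\Omega$ is compact and convex. Its first constraint is a stability margin. Its second constraint bounds the quadratic approximation of $\bar C(W)-\bar C(\bar W)$, and lets an initialization spend as much as adaptation could recover.

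We consider three scenarios: a small index, two similar tasks with no bound on the index, and two tasks with an index close to $1/2$.

### Any number of tasks with a small index

**Theorem 1.** *There is an absolute constant $\chi_0>0$ such that the following holds whenever $\chi\le\chi_0$. The function $h$ is finite on $\Omega$ and has exactly one local minimizer $W^\dagger$ over $\Omega$. This point is interior, and for all $W\in\Omega$,*
$$h(W)-h(W^\dagger)\le720\,\|S^{-1/2}\nabla h(W)\bar\Sigma^{-1/2}\|_F^2 .$$
*Started at $\bar W$, MAML with a sufficiently small outer step converges linearly to $W^\dagger$. From the same start, the iteration $W\leftarrow W-\frac12S^{-1}\nabla h(W)\bar\Sigma^{-1}$ at least halves $\|S^{1/2}(W-W^\dagger)\bar\Sigma^{1/2}\|_F$ at every step.*

The proof is in the appendix. The costs may be far apart, and the guarantee has no additive heterogeneity term.

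Some restriction of the domain is necessary, because of the side minimizers observed by Molybog and Lavaei (2020). Take two equally likely scalar tasks with $A=0$, $B=\Sigma_0=1$ and $Q=R=1\pm0.1$. Then $h(0)=0$, while $\chi\to0$ and $h(1/2)\to2/3$ as $\eta\to0$. At the point $W\in(0,1)$ with $(1-W^2)^2=4\eta$, the adapted gains are $\mp W/10$, so $h(W)<0.03$. Since $h=\infty$ near $1$, there is a local minimizer in $(1/2,1)$. Its value is positive because its two adapted gains differ.

### Two similar tasks

**Definition 2.** An *$\varepsilon$-close pair* consists of two equally likely tasks with the same $A,B,Q,\Sigma_0$, together with a step size, such that
$$(1-\varepsilon)\bar R\preceq R_i\preceq(1+\varepsilon)\bar R,\qquad\|R_1-R_2\|\le\varepsilon,\qquad\theta\le\varepsilon .$$

Given symmetric $n\times n$ matrices $H_1,\dots,H_m$, define
$$q(\psi)=(\psi^\top H_j\psi)_{j=1}^m,\qquad \ell(\psi)=(1-\|\psi\|^2)^2+\|q(\psi)\|^2 .$$
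The zeros of $\ell$ are the unit solutions of $q(\psi)=0$. For a unit vector $\hat\psi$,
$$\min_{t\ge0}\ell(\sqrt t\,\hat\psi)=1-\frac1{1+\|q(\hat\psi)\|^2},\tag{2}$$
and the minimum is attained at some $t\le1$. The next theorem shows that every such function occurs in the landscape of a close pair.

**Theorem 2.** *Given rational $H_1,\dots,H_m$ and $\varepsilon\in(0,1)$, one can construct in polynomial time an $\varepsilon$-close pair, a number $\delta>0$, a linear map $\pi$ from gains to $\mathbb R^n$, and an affine map $\psi\mapsto W_\psi$ with $\pi(W_\psi)=\psi$ and $W_0=\bar W$, such that:*

1. *Every gain $W$ satisfies $h(W)/\delta^2\ge\min\{2,\ell(\pi(W))\}-\varepsilon$, and the set $\{h\le3\delta^2\}$ is compact.*
2. *If $\|\psi\|\le1$, then $W_\psi\in\Omega$ and $|h(W_\psi)/\delta^2-\ell(\psi)|\le\varepsilon$.*

The lower bound covers all gains, including those near the boundary of the stabilizing set.

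The mechanism is as follows. The policy gradient is proportional to the state covariance, so an initialization can amplify a small step by exciting cheap states along a direction $\psi$. The excitation returns with delays, and the delayed copies corrupt the step unless $q(\psi)=0$.

The technical lemma below makes this precise. Put $H_0=I$. For $\psi_0,\dots,\psi_m\in\mathbb R^n$, let $\psi_+=(\psi_1,\dots,\psi_m)$ and define $e\in\mathbb R^m$ by
$$e_j=\sum_{i=0}^j\psi_0^\top H_i\psi_{j-i}.$$

**Lemma 1.** *There is an absolute constant $c\geq1$ with the following property. Take rational $H_j$, $b\in(0,1]$, $\gamma\in[0,1]$ and $\nu\ge0$. Take an integer $M\ge\max\{n,m+1,1/b,\nu,\sum_{j\ge1}\|H_j\|\}$ and a rational $0<\delta\le M^{-2c}$. Put $\rho=M^c\delta$.*

*One can construct in polynomial time a $\rho$-close pair, a linear map $\pi$ and an affine map $\psi\mapsto W_\psi$ with $\pi(W_\psi)=\psi$ and $W_0=\bar W$, such that:*

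*(a) The set $\{h\le3\delta^2\}$ is compact. For each $W$ in it, there are $\psi_0=\pi(W),\psi_1,\dots,\psi_m$ with $h(W)/\delta^2\ge J-\rho$, where*
$$J=2b^2(\|\psi_0\|^2+\|\psi_+\|^2)+(1-\|\psi_0\|^2)^2+\|e\|^2+\gamma^2(\nu^2\|\psi_+\|^2-1)_+^2 .$$

*(b) If $\|\psi\|\le1$, then $h(W_\psi)/\delta^2$ is within $\rho$ of $2b^2\|\psi\|^2+\ell(\psi)+\gamma^2$. If also $2b^2\|\psi\|^2\le1/2$, then $W_\psi\in\Omega$.*

*(c) If $\gamma=\nu=0$ and $\sum_{j\ge1}\|H_j\|\le M^{-2}$, then $\chi\le(1+1/M)^4/(2b^2)+\rho$.*

The lemma is proved in the appendix. We use it together with Young's convolution inequality, which gives
$$\|e-q(\psi_0)\|\le\Theta\|\psi_0\|\|\psi_+\|,\qquad\Theta=\sum_{j=0}^m\|H_j\|.\tag{3}$$

*Proof of Theorem 2.* Take $b=\gamma=\varepsilon/4$ and $\nu\ge60\Theta/\varepsilon^2$, and choose $\delta$ so that $\rho\le\varepsilon/2$. Since $2b^2+\gamma^2\le\varepsilon/4$, part 2 follows from (b).

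Part 1 is trivial if $h(W)>3\delta^2$, and it follows from (a) if $J>2$. If $J\le2$, then $\|\psi_0\|\le2$ and $\nu^2\|\psi_+\|^2\le8/\varepsilon$. By (3), $\|e-q(\psi_0)\|\le\varepsilon/10$. Hence $\sqrt{\ell(\psi_0)}\le\sqrt J+\varepsilon/10$, which gives $\ell(\psi_0)\le J+\varepsilon/2$. ∎

We can now state the main hardness result.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish between the following cases for an $\varepsilon$-close pair:*

*(i) Some $W\in\Omega$ has $h(W)\le\varepsilon\,h(\bar W)$.*

*(ii) Every gain $W$ has $h(W)\ge(1-\varepsilon)\,h(\bar W)$.*

*Here $h(\bar W)>0$, and all numerators and denominators in the instance are polynomially bounded.*

*Proof.* We reduce from positive one-in-three satisfiability. Given triples of Boolean variables, this problem asks for an assignment with exactly one true variable in each triple. It is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). For an instance with $n-1$ variables, let $q$ consist of the forms
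$$n\psi_i^2-\|\psi\|^2\quad(i\le n),\qquad n(\psi_i+\psi_j+\psi_k+\psi_n)^2\quad\text{for each triple }\{i,j,k\}.\tag{4}$$
Read a sign vector $\sigma\in\{\pm1\}^n$ as the assignment in which variable $i$ is true when $\sigma_i=\sigma_n$. A triple is satisfied exactly when $\sigma_i+\sigma_j+\sigma_k+\sigma_n=0$. Thus a satisfying assignment gives the unit zero $\sigma/\sqrt n$ of $q$.

If there is no satisfying assignment, then $\|q\|\ge1/4$ on the unit sphere. Indeed, suppose that $|n\psi_i^2-1|\le1/4$ for all $i$. Then $\sqrt n\psi$ is within $1/4$ of a sign vector in every coordinate. That sign vector violates a triple, whose sum has absolute value at least $2$. The corresponding form is therefore at least $1$.

Multiply the forms by an integer $K$ with $16/K^2\le\varepsilon/4$. By (2), either $\min\ell=0$ or $\ell\ge1-\varepsilon/4$ everywhere. Apply Theorem 2 with tolerance $\varepsilon/4$, where we may assume that $\varepsilon$ is rational. Since $\ell(0)=1$, the two alternatives give (i) and (ii). The numbers $M$ and $1/\delta$ can be chosen as polynomially bounded integers, so the construction in the appendix has polynomially bounded entries. ∎

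On these instances, $h$ can be evaluated exactly at a rational gain in polynomial time. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee a one percent improvement over joint training, even when a ninety-nine percent improvement is available. In particular, $\min h$ cannot be approximated within any constant factor.

This is consistent with the result of Molybog and Lavaei for nearby tasks. Their bound is additive and concerns a fixed compact family, in a limit where $h(\bar W)$ itself tends to zero.

The failure of local search needs no complexity assumption.

**Proposition 1.** *For every $n\ge2$ and $\varepsilon\in(0,1/2)$, there is an $\varepsilon$-close pair of dimension $O(n^2)$ with $\min h\le\varepsilon h(\bar W)$ that has at least $2^{n-1}$ local minimizers of value at least $(1-\varepsilon)h(\bar W)$.*

*Proof.* Take a large integer $K$. Apply Theorem 2 with tolerance $0.1/K^2$ to the forms $2K(n\psi_i^2-\|\psi\|^2)$, $i\le n$, and $Kn(\psi_1-\psi_2)^2/4$. They vanish at $(1,\dots,1)/\sqrt n$, so $\min h\le0.1\delta^2/K^2$.

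Fix one of the $2^{n-1}$ closed orthants in which $\psi_1$ and $\psi_2$ have opposite signs. For unit vectors, $\|q\|\ge2K$ on its boundary and $\|q\|=K$ on its diagonal. By (2), $h(W)/\delta^2\ge1-0.35/K^2$ whenever $\pi(W)$ is on the boundary. Also, $h(W_\psi)/\delta^2\le1-0.4/K^2$ for some $\psi$ on the diagonal. By compactness, $h$ attains its minimum over the preimage of the orthant. The minimizer is interior, so it is a local minimizer of $h$.

For a unit vector in the orthant, either $|n\psi_i^2-1|\ge1/2$ for some $i$, or $n(\psi_1-\psi_2)^2\ge2$. In both cases $\|q\|\ge K/2$. The local minimum is therefore at least $(1-4.1/K^2)\delta^2$. Since $h(\bar W)/\delta^2$ is within $0.1/K^2$ of $1$, a sufficiently large $K$ proves the claim. ∎

Additional adaptation steps do not remove the hardness. Let $h_k$ be the objective with $k$ gradient steps. The following statement is proved in the appendix.

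**Proposition 2.** *Theorem 1 holds for $h_k$ when $k\chi\le\chi_0$. For each fixed $k$, Theorem 3 holds for $h_k$ with case (ii) asserted for all $W$ such that $\bar C(W)\le2\bar C(\bar W)$.*

### Two tasks near the threshold

The pairs above may have a large index. We now show that hardness already appears at a constant index, on the same set $\Omega$ as in Theorem 1. Hence the largest valid threshold in Theorem 1 lies between $\chi_0$ and $1/2$.

**Theorem 4.** *Fix $\chi_1>1/2$ and $\varepsilon>0$. For $\varepsilon$-close pairs with $\chi\le\chi_1$, it is NP-hard to decide whether $\min_\Omega h$ is at most a given rational number. Moreover, some such pair has a spurious local minimizer over $\Omega$.*

*Proof.* Choose a rational $b\in[3/4,1)$ with $1/(2b^2)<\chi_1$, and put $t_*=1-b^2$ and $\gamma=\nu=0$. Given a list of forms, choose $M\ge\max\{n,m+1\}$ with $(1+1/M)^4/(2b^2)<\chi_1$. Multiply the forms by a rational $\lambda>0$ so that $\sum_{j\ge1}\|H_j\|\le M^{-2}$. For small $\rho$, Lemma 1 gives an $\varepsilon$-close pair with $\chi\le\chi_1$.

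Write $\pi(W)=\psi_0=\sqrt t\,\hat\psi$ with $\|\hat\psi\|=1$. Since $2b^2\ge1$,
$$J\ge1-t_*^2+(t-t_*)^2+\|\psi_+\|^2+\|e\|^2 .$$
If $|t-t_*|\le t_*/2$, then $t\le1$ and (3) gives $t^2\|q(\hat\psi)\|^2\le5(\|e\|^2+\|\psi_+\|^2)$. Otherwise $(t-t_*)^2\ge t_*^2/4$. Since $\|q(\hat\psi)\|\le1$, in both cases
$$h(W)/\delta^2\ge1-t_*^2+\tfrac1{20}t_*^2\|q(\hat\psi)\|^2-\rho .\tag{5}$$
This also holds when $h(W)>3\delta^2$. In the other direction, $2b^2t_*\le1/2$. Hence, for every unit $\hat\psi$, the gain $W=W_{\sqrt{t_*}\hat\psi}$ lies in $\Omega$ and satisfies
$$h(W)/\delta^2\le1-t_*^2+t_*^2\|q(\hat\psi)\|^2+\rho .\tag{6}$$

For the forms (4), these bounds separate satisfiable from unsatisfiable instances by $t_*^2\lambda^2/320-2\rho$. Inverse-polynomial choices of $\lambda$ and $\rho$ make this gap positive, which proves NP-hardness.

For the last claim, take $q(\psi)=\lambda(\psi_1\psi_2,\psi_2^2/10)$ on $\mathbb R^2$ and consider the cone $|\psi_2|\ge|\psi_1|$. Measure $h/\delta^2-1+t_*^2$ in units of $t_*^2\lambda^2$. Up to errors that vanish with $\rho$, (5) bounds this quantity below by $1/80$ over the boundary of the cone and by $1/8000$ over the whole cone. By (6), it is at most $1/100$ for $\hat\psi=(0,1)$ and at most $0$ for $\hat\psi=(1,0)$. Thus the minimizer of $h$ among the gains in $\Omega$ with $\pi(W)$ in the cone is a spurious local minimizer over $\Omega$. ∎

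## Conclusion

For LQR tasks with common dynamics, similar costs and a step that is small at the joint optimum do not make MAML tractable. Its entire advantage over joint training can be NP-hard to obtain. The relevant comparison is between the benefit of adaptation and the price of exciting the state. The index $\chi$ captures this comparison, and it determines the worst-case complexity over $\Omega$ up to an absolute factor in the threshold.

The hard instances are deliberately badly scaled and contain inputs that affect only the cost, so they do not describe typical tasks. The exact threshold in $[\chi_0,1/2]$ remains open, as does the complexity of normalized and natural-gradient adaptation.

## Appendix

### Proof of Theorem 1

**Step 1: normalization.** Put $\Lambda=(1+\Gamma D)^{1/2}$ and
$$X=\Gamma^{1/2}S^{1/2}(\bar W-W)\bar\Sigma^{1/2},\qquad G=\Gamma^{-1/2}\bar\Sigma^{-1/2}G_0,$$
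$$\Phi=\bar\Sigma^{-1/2}(\zeta I-A+B\bar W)^{-1}\Sigma_0^{1/2}.$$
Identify $\sum_{t\ge0}\Psi_t\zeta^{-t-1}$ with its coefficient sequence, with norm $\|\Psi\|^2=\sum_t\|\Psi_t\|_F^2$. Then $\|G\|_\infty=1$, and $\|E\Phi\|=\|E\|_F$ for every matrix $E$. The set $\Omega$ becomes $\{\|XG\|_\infty\le1/2,\ \|X\|_F\le\Lambda\}$.

Every real $X$ with $\|XG\|_\infty<1$ is stabilizing. This follows from the maximum principle on $|\zeta|\geq1$ and the identity
$$\det(\zeta I-A+BW)=\det(\zeta I-A+B\bar W)\det(I-XG).$$

For a real square-summable $\Psi$, consider the input
$$a_t=-\bar Ws_t+\Gamma^{-1/2}S^{-1/2}\Psi_t\Sigma_0^{-1/2}s_0.$$
Its whitened state response is $\Phi+G\Psi$. The policy $W$ therefore corresponds to
$$\Psi(X)=(I-XG)^{-1}X\Phi .$$
The cost of this input for task $\tau$, minus $C_\tau(\bar W)$ and multiplied by $\Gamma$, is a quadratic function
$$2\langle g_\tau,\Psi\rangle+\langle\Psi,\mathcal H_\tau\Psi\rangle\ \ge\ -\Gamma D .\tag{7}$$
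By (1), its mean over $\tau$ is $\|\Psi\|^2$. The quadratic term is the scaled cost of a trajectory that starts at zero, so $0\preceq\mathcal H_\tau\preceq\kappa I$. Substituting $\Psi=-g_\tau/\kappa$ into (7) gives $\|g_\tau\|^2\le\kappa\Gamma D$.

Let $f_\tau(X)$ be the left side of (7) at $\Psi(X)$. The adaptation step becomes
$$X_\tau'=X-\eta S\nabla f_\tau(X)\bar\Sigma.$$
Up to an additive constant, $\Gamma h=F+\Delta$, where
$$F(X)=\langle\Psi(X),\Psi(X)\rangle,\qquad\Delta(X)=\mathbb E_\tau[f_\tau(X'_\tau)-f_\tau(X)].$$

**Step 2: the effect of adaptation.** Extend the inner products bilinearly to complex arguments. Then $f_\tau$ is holomorphic wherever $\|XG\|_\infty<1$. Let $\mathcal U$ be the set of complex $X$ with $\|XG\|_\infty<3/4$ and $\|X\|_F<3\Lambda/2$.

Take $X\in\mathcal U$ and $\|Y-X\|_F\le1/8$. Then $\|YG\|_\infty\le7/8$, so $\|\Psi(Y)\|\le8\|Y\|_F\le16\Lambda$. The derivative of $\Psi$ at $Y$ in the direction $E$ is
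$$(I-YG)^{-1}E\,(\Phi+G\Psi(Y)),\tag{8}$$
whose norm is at most $8(1+8\|Y\|_F)\|E\|_F$. Therefore
$$\|\nabla f_\tau(Y)\|_F=O\big(\kappa\Lambda(1+\|X\|_F)\big),$$
with an absolute implied constant. It follows that
$$\|X'_\tau-X\|_F=O\big(\theta\kappa\Lambda(1+\|X\|_F)\big)=O(\chi).$$
For small $\chi_0$ this is at most $1/8$. In particular, real adapted policies are stabilizing. Integrating the gradient along the step gives
$$|\Delta(X)|=O\big(\chi(1+\|X\|_F)^2\big)\quad\text{on }\mathcal U,\tag{9}$$
and $\Delta$ is holomorphic there.

**Step 3: convexity near the origin.** For complex $X$ with $\|X\|_F\le1/2$, we have $\|\Psi(X)-X\Phi\|\le2\|X\|_F^2$. Hence $F(X)=\operatorname{tr}(X^\top X)+O(\|X\|_F^3)$.

Let $r\le1/4$, and apply Cauchy's estimate on discs of radius $r$ centered in the real ball $\|X\|_F\le r$. On this ball,
$$\|\nabla^2(F+\Delta)-2I\|=O(r+\chi/r^2).$$
Fix a small absolute $r$, and then decrease $\chi_0$. This gives $I\preceq\nabla^2(F+\Delta)\preceq3I$ on the ball, which lies in the interior of $\Omega$.

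**Step 4: growth along rays.** Take $X\in\Omega$. By (8), the derivative of $\Psi(tX)$ at $t=1$ is $Z=(I-XG)^{-1}\Psi(X)$. Since $\|XG\|_\infty\le1/2$,
$$\frac{d}{dt}F(tX)\Big|_{t=1}=2\langle(I-XG)Z,Z\rangle\ge\|Z\|^2\ge(2/3)^4\|X\|_F^2 .$$
For complex $|t-1|<1/2$, the point $tX$ lies in $\mathcal U$. By (9) and Cauchy's estimate, the corresponding derivative of $\Delta$ is $O(\chi(1+\|X\|_F)^2)$. After decreasing $\chi_0$ again,
$$\langle\nabla(F+\Delta)(X),X\rangle\ge\|X\|_F^2/12\qquad\text{for }X\in\Omega,\ \|X\|_F\ge r.\tag{10}$$

**Step 5: conclusion.** A minimizer over $\Omega$ exists by compactness. Shrinking $X$ keeps it in $\Omega$, so (10) places every local minimizer in the open ball of radius $r$. Step 3 makes it unique.

Inside the ball, the optimality gap of $F+\Delta$ is at most half the squared gradient norm. Outside the ball, $F\le4\|X\|_F^2$ and (9) bound the gap by $5\|X\|_F^2$. There, (10) bounds the gradient norm below by $\|X\|_F/12$. Returning to $W$ gives the stated inequality.

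On the sphere $\|X\|_F=r$ we have $F\ge4r^2/9$, so for small $\chi_0$ the function $F+\Delta$ exceeds its value at $0$ there. The part of $\{h\le h(\bar W)\}$ inside the ball is thus a compact subset of an open region where $h$ is smooth and strongly convex. Gradient descent with a small step stays in this subset and converges linearly.

Finally, the preconditioned iteration is $X\leftarrow X-\frac12\nabla(F+\Delta)(X)$. By Step 3, it is a $1/2$-contraction on the ball. It maps the ball into itself because $\nabla F(0)=0$ and $\|\nabla\Delta(0)\|_F=O(\chi)\le r$. ∎

### Proof of Lemma 1

We write $\mathcal E$ for any quantity of size at most $M^{O(1)}\delta$, where random vectors are measured in $L^2$. We call a quantity *bounded* if its size is at most $\delta^{-O(1)}$. All exponents are absolute. They do not depend on the parameter $\beta\le\delta$, which is fixed in Step 3.

**Construction.** The state is $s=(x,z,y,f)$, where
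$$x=(x^0,\dots,x^{m+2})\in\mathbb R^{m+3},\qquad z=(z^1,\dots,z^{m+1})\in(\mathbb R^n)^{m+1},$$
$$y\in(\mathbb R^n)^{m+1},\qquad f\in\mathbb R^2 .$$
The action is $a=(u/\beta,v)$ with $u,v\in\mathbb R^{n+2}$. We write $u=(\delta b\,p,w)$ with $p\in\mathbb R^n$ and $w\in\mathbb R^2$. Define
$$Tx=(x^1,\gamma x^{m+2}),\qquad \mathcal Fz=\Big(\sum_{i=0}^mH_iz^{i+1},\ \nu z^2,\dots,\nu z^{m+1}\Big).$$
The common dynamics are
$$\begin{aligned}x_{t+1}&=(0,x_t^0,\dots,x_t^{m+1}),& z_{t+1}&=(p_t,z_t^1,\dots,z_t^m),\\ y_{t+1}&=\delta^{-1}\mathcal F(p_t,z_t^1,\dots,z_t^m),& f_{t+1}&=\delta(w_t-2Tx_t).\end{aligned}$$
They have the form $s_{t+1}=As_t+B_0u_t$. The matrix $A$ is nilpotent, and $B_0$ and $\sum_j\|A^j\|$ are bounded. No input affects $x$.

The matrix $\Sigma_0$ is diagonal, with entries $1$ on $x^0$ and $y$, and $M^2\delta^2$ elsewhere. In particular, $\Sigma_0\succeq\delta^2I$. With $\omega_1=1+\delta$ and $\omega_2=1-\delta$, the costs are
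$$s^\top Qs=\|x\|^2+\frac{\delta^2b^2}{m+1}\|z\|^2+\|y-\delta^{-1}\mathcal Fz\|^2+\delta^{-2}\|f\|^2,$$
$$a^\top R_ia=\|u\|^2+\omega_i\|v-u/\omega_i\|^2 .$$
These forms are positive definite. The step size is $\eta=\delta^2/2$.

We describe a policy by $u=-Us$ and $v=-Vs$, so $W$ has the row blocks $U/\beta$ and $V$. Its covariance $\Sigma$ depends only on $U$. Expectations refer to the stationary process driven by $N_t$. The variables $\xi_t=x_t^0$ are orthonormal, and $x_t^j=\xi_{t-j}+\mathcal E$.

**Step 1: the costs and the joint optimum.** The variables $x$ and $y-\delta^{-1}\mathcal Fz$ do not depend on the policy. Each $z_t^j$ is $p_{t-j}$ plus noise that enters later. Thus, with $u^*=(0,Tx)$, the expected state cost is a constant plus $\mathbb E\|u-2u^*\|^2$. Completing the square gives
$$C_i(W)-C_i^*=2\mathbb E\|u-u^*\|^2+\omega_i\mathbb E\|v-u/\omega_i\|^2 .\tag{11}$$
Here we use that every policy reading only $x$ is stabilizing.

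Put $\alpha=1+(1-\delta^2)^{-1}$ and $\bar u=2u^*/\alpha=(1+O(\delta^2))u^*$. Averaging the two tasks gives
$$\bar C(W)-\bar C(\bar W)=\alpha\,\mathbb E\|u-\bar u\|^2+\mathbb E\|v-u\|^2,\tag{12}$$
where $\bar W$ is the policy $u=v=\bar u$. Comparison with (1) shows that $a^\top Sa=\alpha\|u\|^2+\|v-u\|^2$. Hence $\|S\|=1+\mathcal E$. By (11), $D=\delta^2(1+\gamma^2+\mathcal E)$.

Under $\bar W$ we have $p=0$, so $z=\mathcal E$ and $\|\bar\Sigma\|\le M^{O(1)}$. Thus $\theta=\mathcal E$. Also,
$$|a^\top(R_i-\bar R)a|\le2\delta(\|u\|^2+\|v\|^2)\le6\delta\,a^\top\bar Ra .$$
The pair is therefore $\rho$-close for a sufficiently large $c$, and $\kappa\le1+6\delta$.

Let $\pi(W)$ be the coefficient of $x^0$ in $p$. Let $W_\psi$ be the policy
$$u=v=\bar u+(\delta b\,\psi x^0,\,0).$$
The difference $W_\psi-\bar W$ reads only $x^0$, so $(W_\psi-\bar W)G_0=0$. Moreover,
$$\|S^{1/2}(W_\psi-\bar W)\bar\Sigma^{1/2}\|_F^2=\alpha\delta^2b^2\|\psi\|^2,$$
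which is at most $D$ when $2b^2\|\psi\|^2\le1/2$. This proves the membership claim in (b).

Now assume the hypotheses of (c). Under $\bar W$, the block $z^j$ has covariance $jM^2\delta^2I$. The covariance of $y$ therefore has norm at most
$$1+mM^2\Big(\sum_{j\ge1}\|H_j\|\Big)^2\le1+1/M.$$
The blocks $x$ and $y$ are uncorrelated, $x$ has covariance $I+\mathcal E$, and $z,f=\mathcal E$. Hence $\theta\le\delta^2(1+1/M+\mathcal E)$.

At frequency $\zeta$, the response to an input is $x=0$, $z^j=\zeta^{-j}p$, $y=\delta^{-1}\mathcal Fz$ and $f=\delta\zeta^{-1}w$. Its squared norm, weighted by $\Sigma_0^{-1}$, is at most
$$\delta^{-2}\Big[\frac{m+1}{M^2}+(1+M^{-2})^2\Big]\|p\|^2+\|w\|^2 .$$
An input of unit $S$-norm has $\delta^2b^2\|p\|^2+\|w\|^2\le1/2$. Since $\bar\Sigma\succeq\Sigma_0$, we obtain $\Gamma\le(1+1/M)^3/(2b^2\delta^4)$. Combining the bounds on $\kappa,\theta,\Gamma$ and $D$ proves (c).

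**Step 2: good initializations are bounded.** Suppose that $h(W)\le3\delta^2$. By (11) and $\Sigma_0\succeq\delta^2I$, the adapted gains $U_i',V_i'$ are bounded. Differentiating (11) in $V$ gives the exact formula
$$V_i'=V-\delta^2(\omega_iV-U)\Sigma .\tag{13}$$
Hence $V_2'-V_1'=2\delta^3V\Sigma$, so $V\Sigma$ is bounded. Since $\Sigma\succeq\delta^2I$, so is $V$. Now (13) shows that $U\Sigma$ is bounded, and then so are $U$ and $\mathbb E\|u\|^2=\operatorname{tr}(U\Sigma U^\top)$. Finally,
$$s_t=\sum_{j\ge0}A^j(N_{t-j}+B_0u_{t-1-j})\tag{14}$$
shows that $\operatorname{tr}\Sigma$ is bounded.

Thus $W$ and its adapted gains lie in fixed compact sublevel sets of the task costs. By continuity, $\{h\le3\delta^2\}$ is compact.

The matrices $U,V,\Sigma,V_i'$ are also bounded for $W=W_\psi$ with $\|\psi\|\le1$. From now on, $W$ is a policy of either kind.

**Step 3: the block $U$ barely moves.** As a function of $(U,V)$, the right side of (11) does not involve $\beta$, and
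$$U_i'=U-\eta\beta^2\nabla_UC_i .$$
Let $L=A-B_0U$. The operator $Y\mapsto Y-LYL^\top$ has an inverse of norm at most $\sum_j\|L^j\|^2\le\delta^{-2}\operatorname{tr}\Sigma$, which is bounded.

By the Neumann series, this inverse exists and stays bounded on a ball of radius $\delta^{c'}$ around $U$, for an absolute $c'$. All gains in the ball are stabilizing, since an eigenvalue on the unit circle would make the operator singular. On this ball, $\Sigma$ and its derivative in $U$ are bounded. So is $\nabla_UC_i$, both at $V$ and at $V_i'$.

Take $\beta=\delta^{c''}$ for a sufficiently large absolute integer $c''$. Then $U_i'$ lies in the ball, and replacing it by $U$ changes the adapted cost by at most $\delta^3$. Put $E_i=V-U/\omega_i$. Equation (13) gives $V_i'-U/\omega_i=E_i(I-\omega_i\delta^2\Sigma)$. Therefore, up to an error of at most $\delta^3$,
$$h(W)=2\mathbb E\|u-u^*\|^2+\frac12\sum_{i=1}^2\omega_i\operatorname{tr}\big(E_i(I-\omega_i\delta^2\Sigma)^2\Sigma E_i^\top\big).\tag{15}$$

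In particular, $\mathbb E\|u-u^*\|^2\le2\delta^2$ when $h(W)\le3\delta^2$. The same bound holds for $W_\psi$ by its definition. It follows that $\mathbb E\|p\|^2\le2M^2$ and
$$u_t=(0,\xi_{t-1},\gamma\xi_{t-m-2})+\mathcal E,\qquad\delta s_t=(0,0,\phi,0)+\mathcal E,\tag{16}$$
where $\phi=\mathcal F(p_{t-1},\dots,p_{t-m-1})$. Consequently, $\mathbb E\|u\|^2$, $\mathbb E\|\phi\|^2$ and $\delta^2\|\Sigma\|$ are at most $M^{O(1)}$.

**Step 4: elimination of $V$.** Expand the trace in (15) in an orthonormal eigenbasis of $\Sigma$. For an eigenvector $g$ with eigenvalue $\sigma$, put
$$\mu_i=\omega_i(1-\omega_i\delta^2\sigma)^2=(1-\delta^2\sigma)^2+\mathcal E .$$
Its contribution is
$$\frac\sigma2\sum_i\mu_i\|Vg-Ug/\omega_i\|^2\ \ge\ \sigma\delta^2\min\{\mu_1,\mu_2\}\,\|Ug\|^2,$$
because $|1/\omega_1-1/\omega_2|\ge2\delta$. When $V=U$, the contribution equals $\frac12\sigma\delta^2\|Ug\|^2\sum_i\mu_i/\omega_i^2$. Summing over the basis yields
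$$h(W)/\delta^2\ \ge\ 2b^2\mathbb E\|p\|^2+\operatorname{tr}\big(U(I-\delta^2\Sigma)^2\Sigma U^\top\big)+\mathcal E,\tag{17}$$
with equality for $W=W_\psi$.

On scalar random variables $Z\in L^2$, define the self-adjoint operators
$$\mathcal K'Z=\delta^2\,\mathbb E[Zs_t]^\top s_t,\qquad \mathcal KZ=\mathbb E[Z\phi]^\top\phi.$$
The trace in (17) is the sum of $\|(I-\mathcal K')Z\|^2$ over the coordinates $Z$ of $u_t$. By (16), $\|\mathcal K'-\mathcal K\|=\mathcal E$. Therefore
$$h(W)/\delta^2\ge2b^2\mathbb E\|p\|^2+\|(I-\mathcal K)\xi_{t-1}\|^2+\gamma^2\|(I-\mathcal K)\xi_{t-m-2}\|^2+\mathcal E,\tag{18}$$
again with equality for $W_\psi$.

**Step 5: the quadratic forms.** Put $\psi_l=\mathbb E[p_t\xi_{t-l}]$. By causality, $\psi_l=0$ for $l<0$. Since $\xi_t$ is orthogonal to the other coordinates of $s_t$, we have $\psi_0=\pi(W)$. Bessel's inequality gives $\mathbb E\|p\|^2\ge\|\psi_0\|^2+\|\psi_+\|^2$.

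The blocks of $\phi$ are
$$\phi^0=\sum_{i=0}^mH_ip_{t-1-i},\qquad\phi^j=\nu p_{t-1-j}\quad(1\le j\le m).$$
Causality gives $\mathbb E[\xi_{t-1}\phi]=(\psi_0,0,\dots,0)$, so $\mathcal K\xi_{t-1}=\psi_0^\top\phi^0$. This variable has inner product $\|\psi_0\|^2$ with $\xi_{t-1}$, and inner product $e_j$ with $\xi_{t-1-j}$. By Bessel's inequality,
$$\|(I-\mathcal K)\xi_{t-1}\|^2\ge(1-\|\psi_0\|^2)^2+\|e\|^2 .\tag{19}$$
Next, $\mathbb E[\xi_{t-m-2}\phi^j]=\nu\psi_{m+1-j}$ for $1\le j\le m$. Hence $\langle\xi_{t-m-2},\mathcal K\xi_{t-m-2}\rangle\ge\nu^2\|\psi_+\|^2$, and
$$\|(I-\mathcal K)\xi_{t-m-2}\|\ge(\nu^2\|\psi_+\|^2-1)_+ .\tag{20}$$
Substituting these bounds into (18) proves (a).

For $W_\psi$ we have $p_t=\psi\xi_t$. Then $\mathcal K\xi_{t-m-2}=0$ and
$$(I-\mathcal K)\xi_{t-1}=(1-\|\psi\|^2)\xi_{t-1}-\sum_{j=1}^m(\psi^\top H_j\psi)\,\xi_{t-1-j}.$$
The squared norm of this variable is $\ell(\psi)$, so equality in (18) proves (b).

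Finally, choose $c$ large enough that every error $\mathcal E$ above is at most $\rho$. All matrices are explicit rational expressions in the input, so the construction takes polynomial time. ∎

### Proof of Proposition 2

In Step 2 of the proof of Theorem 1, each adaptation step has length $O(\chi)$ while the iterates stay within $1/8$ of $X$. If $k\chi\le\chi_0$, induction keeps all $k$ iterates there. Thus (9) holds with $k\chi$ in place of $\chi$, and the remaining steps are unchanged.

For hardness, fix $k$ and let the exponents in the proof of Lemma 1 depend on $k$. Use the parameters from the proof of Theorem 2 with tolerance $\varepsilon'=\varepsilon/(10k)$. Scale the forms (4) so that $\ell\ge1-\varepsilon'$ for unsatisfiable instances.

If $\bar C(W)\le2\bar C(\bar W)$, then (12) and (14) show that $U,V,\Sigma$ are bounded. This replaces Step 2 of that proof. Apply (13) and Step 3 successively to the $k$ iterates. Their $V$ blocks stay bounded, and their $U$ blocks move by at most $\beta^2\delta^{-O(1)}$. For a sufficiently large $c''$, equation (15) therefore holds for $h_k$ with $(I-\omega_i\delta^2\Sigma)^{2k}$ in place of the square. Step 4 then gives (18) with $(I-\mathcal K)^k$ in place of $I-\mathcal K$. This holds as an inequality when $h_k(W)\le3\delta^2$, and as an equality for $W_\psi$.

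At $\psi=0$ we have $\mathcal K=0$, so $h_k(\bar W)/\delta^2$ is within $\varepsilon'$ of $1$. At a zero $\psi$ of $\ell$, we have $\mathcal K\xi_{t-1}=\xi_{t-1}$ and $\mathcal K\xi_{t-m-2}=0$. Thus $h_k(W_\psi)\le\varepsilon'\delta^2$, which gives case (i).

Now take an unsatisfiable instance and a gain $W$ as above with $h_k(W)\le3\delta^2$. Put
$$r_1=\|(I-\mathcal K)\xi_{t-1}\|^2,\qquad r_2=\|(I-\mathcal K)\xi_{t-m-2}\|^2.$$
For a unit vector $Z$, the spectral theorem and Jensen's inequality give $\|(I-\mathcal K)^kZ\|\ge\|(I-\mathcal K)Z\|^k$. Hence
$$h_k(W)/\delta^2\ge r_1^k+\gamma^2r_2^k-\varepsilon'.$$
If $r_1^k+\gamma^2r_2^k\le1$, then $r_1\le1$ and $\gamma^2r_2\le1$. As in the proof of Theorem 2, equations (19), (20) and (3) then imply $r_1\ge\ell(\psi_0)-\varepsilon'/2\ge1-2\varepsilon'$. In every case,
$$h_k(W)/\delta^2\ge1-(2k+1)\varepsilon'\ge(1-\varepsilon)(1+\varepsilon'),$$
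which gives case (ii). ∎
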